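# Turning Points of Soft-Thresholded Varying Coefficients With Analytic Latent Functions: A Sharp Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** The turning points of a varying coefficient are the endpoints of the regions on which it vanishes. Yang et al. (2023) left open whether their soft-thresholded estimates of these points are root-$n$ consistent and asymptotically normal. We show that no estimator is root-$n$ consistent throughout their model, and we find the exact limit of accuracy when the latent functions are analytic. We assume Gaussian errors, a nondegenerate design with a fixed number of bounded covariates, known thresholds, a known domain of analyticity, and threshold crossings with nonzero slope. The smallest attainable error is then of order $(\log n)/\sqrt n$, and the local asymptotic minimax variance is determined by a harmonic measure. Correlation between covariates does not enter this variance, unless another coefficient has the same turning point with its zero region on the same side. A penalized soft-thresholded least-squares estimator is asymptotically normal, attains the bound, and gives asymptotically valid Wald intervals.

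**KEY WORDS:** Analytic functions; Christoffel function; Local asymptotic minimax bound; Varying coefficient with zero regions.

## 1 Introduction

A risk factor may matter for some patients and not for others. In a study of preoperative opioid use, Yang et al. (2023) estimated that the effect of a health status score disappears once body mass index exceeds about 43. Such a turning point is often the most interpretable output of the analysis, so it is important to know how accurately it can be located.

Their soft-thresholded varying coefficient model is

$$
Y=\sum_{k=1}^pX_k\beta_k(W)+\epsilon,\qquad \beta_k(w)=\operatorname{sign}\{\theta_k(w)\}\,\{|\theta_k(w)|-\alpha_k\}_+, \tag{1}
$$

where the $\theta_k$ are smooth latent functions and the $\alpha_k>0$ are thresholds. They gave bootstrap intervals for the turning points, and proposed root-$n$ consistency and asymptotic normality as a problem for future work.

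Root-$n$ estimation is possible in parametric kink models (Hansen, 2017). Mallik et al. (2011) and Hušková et al. (2026) studied nonparametric estimators of the point where a regression function leaves its baseline. Goldenshluger et al. (2006) obtained minimax rates, up to constants, for change points in a derivative. For a kink in their analytic class the rate is $(\log n/n)^{1/2}$. That class requires the second derivative to continue analytically through the kink, which generally fails in (1).

For analytic functions observed without boundary effects, exact constants are known (Golubev and Levit, 1996; Guerre and Tsybakov, 1998). On a known bounded interval, Ibragimov (2001) found the slower uniform-norm rate $(\log n)/\sqrt n$, up to constants. This is the closest statistical precedent for our rate. The closest precedent for our constant is the endpoint asymptotics of polynomial Christoffel functions (Danka and Totik, 2018). Results on noisy analytic continuation give power laws at points away from the data set (Trefethen, 2020; Grabovsky and Hovsepyan, 2020). A turning point lies on the edge of the set where $\theta_k$ is observed. That set is unknown, may be disconnected, and varies with $k$.

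We add three results to this literature, under the conditions of Section 2.1. First, we obtain the exact efficiency bound for a turning point, for any finite number of zero regions. It rules out root-$n$ consistency outside a meagre set of analytic parameters. Second, we determine exactly how the other coefficients affect the bound. If the turning point is not shared, it can be estimated as well, to first order, as if all other coefficients were known. Finally, we show that a modified form of the estimator of Yang et al. is asymptotically normal and efficient.

## 2 Method

### 2.1 Varying coefficients with analytic latent functions

Let $W$ take values in a compact interval $\mathbb D$. Let $G\supset\mathbb D$ be a bounded, simply connected domain in $\mathbb C$ that is symmetric about the real axis. Let $\mathbb A$ be the real Hilbert space of functions analytic on $G$ and real on $G\cap\mathbb R$, with

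$$
\|g\|_{\mathbb A}^2=\iint_G|g(x+iy)|^2\,dx\,dy<\infty .
$$

For vectors of functions, squared norms are summed. The domain $G$, the thresholds and $p$ are fixed and known. We observe $n$ independent copies of $(Y,X,W)$. We write $\mu_\theta(X,W)$ for the regression function in (1) and $\mathbb E_n$ for the empirical mean.

**DEFINITION 1:** A parameter $\theta\in\mathbb A^p$ is *regular* if, for every $k$, each solution $w\in\mathbb D$ of $|\theta_k(w)|=\alpha_k$ is interior to $\mathbb D$ and has $\theta_k'(w)\ne0$. These solutions are the *turning points* of $\beta_k$.

Regular parameters form an open set. Their coefficients belong to the class in Definition 1 of Yang et al. (2023), for every order of smoothness. We use the following conditions.

- **(C1)** $X$ is bounded, and $\epsilon\sim N(0,\sigma^2)$ is independent of $(X,W)$, with $\sigma>0$.
- **(C2)** $W$ has a bounded density $f$, and $M(w)=f(w)\,\mathbb E(XX^\top\mid W=w)$ is continuous and positive definite on $\mathbb D$.
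- **(C3)** $\theta_0\in\mathbb A^p$ is regular, and $\tau$ is a turning point of its $j$th coefficient $\beta_{0j}$.

Put $E_k=\{w\in\mathbb D:|\theta_{0k}(w)|\ge\alpha_k\}$ and $J=\{k:E_k\neq\emptyset\}$. For $k\in J$, the set $E_k$ is a finite union of nondegenerate closed intervals. Every $\theta$ in a small open ball $\mathcal U$ about $\theta_0$ is regular. On $\mathcal U$, the implicit function theorem gives a continuous turning point $\tau(\theta)$ with $\tau(\theta_0)=\tau$.

### 2.2 Edge coefficients and the variance bound

For a nonempty finite union $E\subset\mathbb D$ of nondegenerate closed intervals, let $u_E$ be the harmonic measure of $\partial G$ in $G\setminus E$. Thus $u_E$ is continuous on $\overline G$, harmonic in $G\setminus E$, zero on $E$, and one on $\partial G$.

Choose $\omega\in\{-1,1\}$ so that $\tau+\omega s\in E_j$ for all small $s>0$. Let $A$ be the set of $k$ for which $\tau+\omega s\in E_k$ for all small $s>0$.

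**DEFINITION 2:** The *edge coefficients* at $\tau$ are

$$
\kappa_k=\lim_{s\downarrow0}\frac{u_{E_k}(\tau-\omega s)}{\sqrt s}\quad(k\in A),\qquad \kappa_k=0\quad(k\notin A).
$$

The limits exist by Lemma 1 in the Appendix. Moreover, $\kappa_k>0$ exactly when $\beta_{0k}$ has a turning point at $\tau$ with its zero region on the same side as that of $\beta_{0j}$. In particular, $\kappa_j>0$.

Let $S(t)=\{k:\kappa_k>t\}$, and let $M_S$ be the principal submatrix of $M(\tau)$ indexed by $S$. Define

$$
\Gamma=\frac12\int_0^{\kappa_j}\big(M_{S(t)}^{-1}\big)_{jj}\;t\,dt,\qquad V=V(\theta_0)=\frac{\sigma^2\,\Gamma}{4\,\theta_{0j}'(\tau)^2}. \tag{2}
$$

### 2.3 Estimation

Let $\hat\theta$ be any measurable global minimizer of

$$
\mathbb E_n\{Y-\mu_\theta(X,W)\}^2+n^{-1}\|\theta\|_{\mathbb A}^2+n^{-1/2}\,\#\{k:\theta_k\ne0\} \tag{3}
$$

over $\|\theta\|_{\mathbb A}\le\log^2n$. A minimizer exists by weak compactness and weak lower semicontinuity. The first term is the soft-thresholded squared error of Yang et al. The second replaces their spline sieve and ridge penalty, and the third removes coefficients that vanish identically.

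Let $\hat\beta$ be the thresholded version of $\hat\theta$. If $\tau$ is the $i$th turning point of $\beta_{0j}$ from the left, let $\hat\tau$ be the $i$th solution in $\mathbb D$ of $|\hat\theta_j|=\alpha_j$. Define $\hat\tau$ arbitrarily if there is no such solution.

## 3 Inference

### 3.1 Asymptotic properties

Let $\ell$ be bounded, continuous, nonnegative, even, and nondecreasing on $[0,\infty)$. For an estimator $\tilde\tau_n$, put

$$
\mathcal R_n(\tilde\tau_n,\theta)=\mathbb E_\theta\,\ell\Big[\frac{\sqrt n}{\log n}\{\tilde\tau_n-\tau(\theta)\}\Big],\qquad 
\mathcal R^*(\theta)=\mathbb E\,\ell\{V(\theta)^{1/2}Z\},
$$

where $Z\sim N(0,1)$. Let $r_n=\exp(-\sqrt{\log n})$ and $\mathcal N_n=\{\theta:\|\theta-\theta_0\|_{\mathbb A}\le r_n\}$. These neighborhoods shrink more slowly than any negative power of $n$. All proofs are in the Appendix.

**THEOREM 1 (Lower bound):** *Under (C1)–(C3), every sequence of estimators satisfies*

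$$
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal N_n}\mathcal R_n(\tilde\tau_n,\theta)\ge\mathcal R^*(\theta_0).
$$

*This holds even if $\sigma$ and the law of $(X,W)$ are known.*

By truncation, the maximal mean squared error over $\mathcal N_n$ is at least $\{V+o(1)\}\log^2n/n$. The obstruction also applies at fixed parameters. Recall that a set is meagre if it is a countable union of nowhere dense sets.

**COROLLARY 1:** *Under (C1)–(C3), fix any sequence of estimators. The set of $\theta\in\mathcal U$ with $\limsup_n\mathcal R_n(\tilde\tau_n,\theta)<\mathcal R^*(\theta)$ is meagre. In particular, $\sqrt n\{\tilde\tau_n-\tau(\theta)\}$ fails to be bounded in probability for every $\theta$ outside a meagre subset of $\mathcal U$, and hence on a dense subset of $\mathcal U$.*

**THEOREM 2 (Attainment):** *Assume (C1)–(C3), and let the data be generated under any sequence $\theta_n\in\mathcal N_n$. With probability tending to one, every $\hat\beta_k$ has the same number of turning points and the same sequence of signs as $\beta_{0k}$. Moreover,*

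$$
\frac{\sqrt n}{\log n}\{\hat\tau-\tau(\theta_n)\}\ \Rightarrow\ N(0,V).
$$

*Hence $\sup_{\theta\in\mathcal N_n}\mathcal R_n(\hat\tau,\theta)\to\mathcal R^*(\theta_0)$. The estimates of turning points of $\theta_0$ at distinct locations are asymptotically independent.*

If $\kappa_k=0$ for all $k\ne j$, then $S(t)=\{j\}$ for $0<t<\kappa_j$, and (2) becomes

$$
V=\frac{\sigma^2\kappa_j^2}{16\,f(\tau)\,\mathbb E(X_j^2\mid W=\tau)\,\theta_{0j}'(\tau)^2}. \tag{4}
$$

This is also the bound when all other coefficients are known, as Theorem 1 with $p=1$ shows. The usual factor $\{M(\tau)^{-1}\}_{jj}$ is replaced by $1/M_{jj}(\tau)$.

The reason is a separation of scales. The least favorable perturbation of $\theta_j$ concentrates in a window of width of order $1/\log^2n$ beside $\tau$. An analytic coefficient observed on both sides of $\tau$ cannot vary on so fine a scale, so it cannot conceal the perturbation.

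### 3.2 Confidence intervals for turning points

Inference does not require computing a harmonic measure. Let $\mathcal K$ be the reproducing kernel of $\mathbb A$, and put $\tilde X_{ik}=X_{ik}\mathcal I\{\hat\beta_k(W_i)\ne0\}$. Define a vector $v$ and a matrix $\mathbf K$ by

$$
v_i=\tilde X_{ij}\mathcal K(W_i,\hat\tau),\qquad \mathbf K_{ii'}=\tilde X_i^\top\tilde X_{i'}\,\mathcal K(W_i,W_{i'}).
$$

With $\hat\sigma^2=\mathbb E_n(Y-\mu_{\hat\theta})^2$, set

$$
\hat s^2=\hat\sigma^2\,\frac{\mathcal K(\hat\tau,\hat\tau)-v^\top(I_n+\mathbf K)^{-1}v}{\hat\theta_j'(\hat\tau)^2}. \tag{5}
$$

**THEOREM 3:** *Under the conditions of Theorem 2, $n\hat s^2/\log^2n\to V$ in probability. If $z_{\xi/2}$ is the $1-\xi/2$ standard normal quantile, the coverage probability of $\hat\tau\pm z_{\xi/2}\hat s$ tends to $1-\xi$ uniformly over $\mathcal N_n$.*

## 4 Examples

### 4.1 A coefficient with an interior zero region

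In their Section 4.3, Yang et al. use $\beta_1(w)=(4w^2-12w+8)_+$, with $W$ uniform on $[0,3]$. This coefficient has a regular polynomial latent function for any $\alpha_1>1/2$. Its turning points are 1 and 2, where the slope has absolute value 4.

The polynomial $P(z)=z^2-3z+1$ satisfies $P^{-1}([-1,1])=[0,1]\cup[2,3]=E_1$. For $R>2$, take

$$
G=\{z:|P(z)+\sqrt{P(z)^2-1}|<R\},
$$

choosing the root that makes the modulus at least one. Then $u_{E_1}=\log|P+\sqrt{P^2-1}|/\log R$. Since $P(1+s)=-1-s+s^2$, we have $\kappa_1=\sqrt2/\log R$ at $\tau=1$, and by symmetry at $\tau=2$.

Suppose (C1)–(C3) hold, $\mathbb E(X_1^2\mid W)=1$, and no other coefficient shares the turning point on the same side. Then

$$
V=\frac{3\sigma^2}{128\log^2R},
$$

whatever the correlations among the covariates.

### 4.2 A shared turning point

Suppose exactly one other index $k$ has $\kappa_k>0$, and let $\varrho=M_{jk}(\tau)/\{M_{jj}(\tau)M_{kk}(\tau)\}^{1/2}$. Evaluating (2) shows that (4) is multiplied by

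$$
1+\frac{\varrho^2}{1-\varrho^2}\min\Big(1,\frac{\kappa_k^2}{\kappa_j^2}\Big).
$$

The classical variance inflation factor $1/(1-\varrho^2)$ is incurred in full when $\kappa_k\ge\kappa_j$, and in part otherwise.

## 5 Discussion

Root-$n$ estimation of turning points is impossible in the soft-thresholded model, even for analytic latent functions. For those functions asymptotic normality holds at the rate $(\log n)/\sqrt n$, and (2) is the best possible variance in the local minimax sense.

The lower bound carries over to every larger model, including those with finite smoothness or unknown thresholds. The attainment result needs $G$ and the thresholds to be known, $p$ to be fixed, and the nonconvex criterion (3) to be minimized globally. The results are first-order limits on a logarithmic scale, so collinearity may still matter at moderate sample sizes. For this reason (5) uses the full observed design. We have not studied finite-sample performance.

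## Appendix

We use three ideas from earlier work: reduction to a hardest one-dimensional submodel (Donoho, 1994), rescaling extremal functions to entire functions of exponential type (Lubinsky, 2008), and correcting the periods of a complex potential (Widom, 1969). Positive constants $C$ and $c$ may change from line to line, but never depend on $n$ or $L$.

### S1 Analytic functions near a union of intervals

In this section $E=\bigcup_{i=1}^m[a_{2i-1},a_{2i}]\subset\mathbb D$, with $a_1<\dots<a_{2m}$, and $u=u_E$. Let $a$ be one of the endpoints, and let $\omega\in\{-1,1\}$ point from $a$ into $E$.

**LEMMA 1:** *There is a function $\psi$, analytic near $0$, with $\psi(0)=0$ and $\kappa:=\psi'(0)>0$, such that $u(a-\omega v^2)=\operatorname{Re}\psi(v)$ for small $v$ with $\operatorname{Re}v\ge0$. Near an interior point of $E$, $u(z)\le C|\operatorname{Im}z|$. On $G$, $u(z)\le C\operatorname{dist}(z,E)^{1/2}$.*

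*Proof.* The function $u(a-\omega v^2)$ is positive and harmonic in a right half-disc, and vanishes on the imaginary axis. Odd reflection extends it harmonically to the disc, which gives $\psi$. Hopf's lemma gives $\kappa>0$. Reflection from each half-plane gives the bound at interior points of $E$.

For $z=a-\omega v^2$ near $a$, we have $u(z)\le C\operatorname{Re}v$ and $(\operatorname{Re}v)^2\le\operatorname{dist}(z,E)$. The last assertion follows from compactness of $E$ and $u\le1$. ∎

**LEMMA 2:** *Let $L$ be large, and let $g\in\mathbb A$ satisfy $\int_Eg^2+e^{-2L}\|g\|_{\mathbb A}^2\le1$. Then, with constants independent of $g$:*

*(a) for each $\eta\in(0,1)$, $|g|\le C_\eta L\,e^{Lu/(1-\eta)}$ on $\{u<1-\eta\}$;*

*(b) $|g|\le CL$ and $|g'|\le CL^3$ within distance $L^{-2}$ of $E$;*

*(c) $\|g\|_{C^1(\mathbb D)}\le Ce^{(1-\gamma)L}$ for some $\gamma>0$.*

*Proof.* Put $b=\max(1,\sup_E|g|)$. The set $\{u\le1-\eta\}$ is compact in $G$, so $|g|\le C_\eta e^L$ there, with $C_\eta\ge1$. The function

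$$
\log|g|-\log b-(L+\log C_\eta)\,u/(1-\eta)
$$

is subharmonic on $\{0<u<1-\eta\}$ and nonpositive on its boundary. Hence $|g|\le C_\eta b\,e^{Lu/(1-\eta)}$ on $\{u<1-\eta\}$.

Take $\eta=1/2$. By Lemma 1, $|g|\le Cb$ within distance $2L^{-2}$ of $E$. Cauchy's estimate gives $|g'|\le CbL^2$ within distance $L^{-2}$. If $b>1$, it follows that $|g|\ge b/2$ on a subinterval of $E$ of length $cL^{-2}$. Since $\int_Eg^2\le1$, we get $b\le CL$, which proves (a) and (b).

For (c), choose $\gamma$ with $u\le1-3\gamma$ on a complex neighborhood of $\mathbb D$. Apply (a) with $\eta=\gamma$, and then Cauchy's estimate. ∎

The next lemma constructs analogues of the Chebyshev polynomials.

**LEMMA 3:** *There are functions $T_t\in\mathbb A$, $t\ge0$, measurable in $t$, such that $T_t(a)=1$, $|T_t|\le1$ on $E$, and $|T_t|\le Ce^t$ on $G$, with $C$ independent of $t$. As $t\to\infty$,*

$$
T_t(a+\omega s/t^2)\to\cos(\kappa\sqrt s)\quad\text{locally uniformly in }s\in\mathbb C .
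$$

*Proof.* A Riemann map that commutes with conjugation shows that $G\cap\mathbb R$ is an interval and that $G^+=G\cap\{\operatorname{Im}z>0\}$ is simply connected. Write $u=\operatorname{Re}\Phi$ with $\Phi$ analytic on $G^+$. By the reflections in Lemma 1, $\Phi$ extends continuously to $G\cap\mathbb R$.

Call the $m+1$ components of $(G\cap\mathbb R)\setminus E$ gaps. Since $u(\bar z)=u(z)$, the function $\operatorname{Im}\Phi$ is constant on each gap. Denote its values, from left to right, by $c_0,\dots,c_m$. Choose $b_i\in[0,2\pi)$ with $tc_i+b_i\in2\pi\mathbb Z$.

Let $\Pi(z)=\prod_{i=1}^{2m}(z-a_i)$, and fix a branch of $\sqrt\Pi$ in the upper half-plane. Its boundary values are real on the gaps and imaginary on $E$. On real polynomials $P$ of degree at most $2m-2$, consider the linear map

$$
P\mapsto\Big(\int_{a_i}^{a_{i+1}}P\,|\Pi|^{-1/2}\Big)_{i=1}^{2m-1}.
$$

A polynomial in its kernel has $2m-1$ zeros, so the map is bijective. We can therefore choose $P$, linearly in $(b_0,\dots,b_m)$, so that

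$$
\Psi_t(z)=\mathrm i\,b_0+\int_{a_1}^zP/\sqrt\Pi
$$

has increment zero across each inner gap and increment $\mathrm i(b_i-b_{i-1})$ across the $i$th interval of $E$. Then $\operatorname{Re}\Psi_t=0$ on $E$, and $\operatorname{Im}\Psi_t=b_i$ on gap $i$. Uniformly in $t$, the function $\Psi_t$ is bounded on $G^+$, and $|\Psi_t(z)-\Psi_t(a)|\le C|z-a|^{1/2}$ near $a$.

Set $T_t=\cosh(t\Phi+\Psi_t)$. This function is real on the gaps and takes values in $[-1,1]$ on $E$, so it extends to $G$ by Schwarz reflection. It is bounded by $Ce^t$ because $0\le u\le1$.

At $a$, the argument of $\cosh$ lies in $2\pi\mathrm i\mathbb Z$, so $T_t(a)=1$. At $z=a-\omega v^2$ near $a$ in the closed upper half-plane, the argument equals $t\psi(v)+O(|v|)$ modulo $2\pi\mathrm i$. Taking $v=\sqrt{-s}/t$ gives the limit $\cosh(\kappa\sqrt{-s})=\cos(\kappa\sqrt s)$. Symmetry covers the lower half-plane. ∎

### S2 The extremal problem

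Let $H=\{g\in\mathbb A^p:g_k=0\text{ for }k\notin J\}$. For $g,h\in H$, define

$$
Dg=\sum_kX_kg_k(W)\mathcal I(W\in E_k),\qquad Q(g,h)=\mathbb E(Dg\,Dh),
$$

$$
\langle g,h\rangle_L=Q(g,h)+e^{-2L}\langle g,h\rangle_{\mathbb A}.
$$

Write $Q(g)=Q(g,g)$. By (C2), $Q(g)\ge c\sum_k\int_{E_k}g_k^2$. Thus the bounds of Lemma 2, multiplied by $C\|g\|_L$, hold for each $g_k$ with $k\in J$ and $E=E_k$.

Let $q=q^L\in H$ represent evaluation, so that $g_j(\tau)=\langle g,q\rangle_L$ for all $g\in H$. Put

$$
K_L=\|q\|_L^2=\sup\{g_j(\tau)^2:\|g\|_L\le1\}.
$$

**PROPOSITION 1:** *The following hold as $L\to\infty$.*

*(a) For each $\delta\in(0,1/2)$ there are $g^L\in H$ with*

$$
\|g^L\|_{\mathbb A}\le C_\delta e^{(1-\delta)L},\qquad g_j^L(\tau)\to\Gamma,\qquad L^2Q(g^L)\to\Gamma_\delta>0,
$$

*where $\Gamma_\delta\to\Gamma$ as $\delta\downarrow0$.*

*(b) $K_L/L^2\to\Gamma$.*

*(c) $e^{-2L}\|q\|_{\mathbb A}^2=o(L^2)$, and hence $Q(q)/L^2\to\Gamma$.*

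*(d) $\mathbb E\{(Dq)^2\mathcal I(W\notin I)\}=o(L^2)$ for every fixed neighborhood $I$ of $\tau$.*

*Proof.* Write $M=M(\tau)$. We first solve the limiting problem by lifting it to the plane. Suppose a real vector function $F$ on $[0,\infty)$ satisfies

$$
F(|x|^2)=\frac1{4\pi}\int_{\mathbb R^2}e^{\mathrm i\lambda\cdot x}\phi(\lambda)\,d\lambda\qquad(x\in\mathbb R^2), \tag{S1}
$$

where $\phi\in L^2$ and each $\phi_k$ vanishes for $|\lambda|\ge\kappa_k$. Polar coordinates and Plancherel's identity give

$$
\int_0^\infty F^\top MF\,ds=\frac1{4\pi}\int\bar\phi^\top M\phi\,d\lambda .
$$

For $|\lambda|<\kappa_j$, let $\phi^*(\lambda)$ be the column of $M_{S(|\lambda|)}^{-1}$ indexed by $j$, padded with zeros. Put $\phi^*(\lambda)=0$ otherwise. The vector $\phi(\lambda)$ is supported on $S(|\lambda|)$, so $\phi_j=\phi^{*\top}M\phi$. Also,

$$
\frac1{4\pi}\int\phi^{*\top}M\phi^*=\frac1{4\pi}\int\phi_j^*=\Gamma .
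$$

The Cauchy–Schwarz inequality now yields

$$
F_j(0)^2\le\Gamma\int_0^\infty F^\top MF\,ds. \tag{S2}
$$

The function $F^*(s)=(4\pi)^{-1}\int\cos(\lambda_1\sqrt s)\,\phi^*(\lambda)\,d\lambda$ corresponds to $\phi=\phi^*$. It satisfies $F_j^*(0)=\int_0^\infty F^{*\top}MF^*\,ds=\Gamma$.

*Part (a).* Put $g_k^L=0$ if $\kappa_k=0$. Otherwise take $T^k_t$ from Lemma 3 with $E=E_k$ and $a=\tau$, and define

$$
g_k^L(z)=\Big\{\frac1{4\pi}\int T^k_{(1-2\delta)L|\lambda_1|/\kappa_k}(z)\,\phi_k^*(\lambda)\,d\lambda\Big\}\cdot\frac{2\{1-T^k_{\delta L}(z)\}}{\delta^2\kappa_k^2L^2\,\omega(z-\tau)} .
$$

The first factor is bounded by $Ce^{(1-2\delta)L}$ on $G$, because $\phi_k^*$ vanishes for $|\lambda|\ge\kappa_k$. The second factor is analytic on $G$, and the maximum principle bounds it by $C_\delta e^{\delta L}$. This proves the norm bound.

On $E_k$ the first factor is bounded by $C$, and the second by $C_\delta/(1+L^2|w-\tau|)$. For the latter bound, use $|T^k_{\delta L}|\le1$ when $L^2|w-\tau|\ge1$, and the locally uniform convergence in Lemma 3 otherwise.

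Put $\chi(s)=2(1-\cos\sqrt s)/s$, with $\chi(0)=1$. For $s\ge0$, Lemma 3 gives

$$
g_k^L(\tau+\omega s/L^2)\to F_{\delta,k}(s):=F_k^*\{(1-2\delta)^2s\}\,\chi(\delta^2\kappa_k^2s).
$$

In particular $g_j^L(\tau)\to\Gamma$. For fixed $s<0$ and $\kappa_k>0$, the point $\tau+\omega s/L^2$ is eventually outside $E_k$. The substitution $w=\tau+\omega s/L^2$ and dominated convergence therefore give

$$
L^2Q(g^L)\to\Gamma_\delta:=\int_0^\infty F_\delta^\top MF_\delta\,ds>0 .
$$

Dilations are continuous in $L^2(0,\infty)$, and $0\le\chi\le1$ on $[0,\infty)$. Hence $F_\delta\to F^*$ in $L^2$, and $\Gamma_\delta\to\Gamma$.

*Part (b).* Part (a) gives $\liminf K_L/L^2\ge\Gamma^2/\Gamma_\delta$ for every $\delta$, so $\liminf K_L/L^2\ge\Gamma$.

For the upper bound, let $g=q/\|q\|_L$. Put $F_k^L(s)=g_k(\tau+\omega s/L^2)/L$ for $k\in A$, and $F_k^L=0$ otherwise. For $k\in A$, Lemma 1 gives

$$
L\,u_{E_k}(\tau+\omega s/L^2)\to\kappa_k|\operatorname{Im}\sqrt s|
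$$

locally uniformly in $s\in\mathbb C$. This includes the case $\kappa_k=0$, in which $\tau$ is interior to $E_k$. By Lemma 2(a) and Montel's theorem, every sequence $L\to\infty$ has a subsequence along which $F^L$ converges locally uniformly to an entire function $F$, with

$$
|F_k(s)|\le C_\eta\exp\{\kappa_k|\operatorname{Im}\sqrt s|/(1-\eta)\}\quad\text{for every }\eta\in(0,1).
$$

For fixed $R$, the contribution to $Q(g)\le1$ from $W$ between $\tau$ and $\tau+\omega R/L^2$ converges to $\int_0^RF^\top MF\,ds$. Hence $\int_0^\infty F^\top MF\,ds\le1$.

The function $F_k(z_1^2+z_2^2)$ is entire on $\mathbb C^2$ and square integrable on $\mathbb R^2$. For $s=z_1^2+z_2^2$ we have

$$
(\operatorname{Im}\sqrt s)^2=(|s|-\operatorname{Re}s)/2\le|\operatorname{Im}z|^2 .
$$

By the Paley–Wiener–Schwartz theorem, an entire function bounded by $Ce^{b|\operatorname{Im}z|}$ has Fourier transform supported in the closed ball of radius $b$ (Hörmander, 1990, Theorem 7.3.1). Letting $\eta\downarrow0$ shows that $F$ has the form (S1). In particular, $F_k=0$ whenever $\kappa_k=0$.

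By (S2), $K_L/L^2=F_j^L(0)^2\to F_j(0)^2\le\Gamma$ along the subsequence. This proves (b).

*Part (c).* We have $K_L=\max_g\{2g_j(\tau)-\|g\|_L^2\}$, with the maximum at $q^L$. Using $q^L$ as a candidate for $K_{L+1}$ gives

$$
(1-e^{-2})\,e^{-2L}\|q^L\|_{\mathbb A}^2\le K_{L+1}-K_L=o(L^2).
$$

*Part (d).* By (b), every subsequential limit above has $F_j(0)^2=\Gamma$. Then (S2) forces $\int_0^\infty F^\top MF\,ds=1$. Thus the contribution of $\{W\in I\}$ to $Q(g)\le1$ tends to one, and that of its complement tends to zero. ∎

### S3 Proofs of Theorem 1 and Corollary 1

From now on $L=\frac12\log n$, so that $e^{-2L}=1/n$. Let $B_n$ be the set of points within $r_n^{1/2}$ of a turning point of any coefficient of $\theta_0$. Then $\Pr(W\in B_n)\le Cr_n^{1/2}$, which is of smaller order than every negative power of $L$.

Call $\theta$ *close* if $\beta_k\equiv0$ for $k\notin J$, and $\|\theta_k-\theta_{0k}\|_{C^1(\mathbb D)}\le Cr_n$ for $k\in J$. For large $n$, every member of $\mathcal N_n$ is close. By regularity, each coefficient of a close parameter has exactly one turning point within $Cr_n$ of each turning point of the corresponding $\beta_{0k}$, and no others.

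**LEMMA 4:** *Let $\theta$ and $\tilde\theta$ be close, and let $h\in H$ agree with $\tilde\theta-\theta$ on the coordinates in $J$. For large $n$, $\mu_{\tilde\theta}-\mu_\theta=Dh$ when $W\notin B_n$, and $|\mu_{\tilde\theta}-\mu_\theta|+|Dh|\le CL\|h\|_L$ always. Moreover,*

$$
\tau(\tilde\theta)-\tau(\theta)=-\frac{h_j(\tau)+O(r_nL^3\|h\|_L)}{\theta_{0j}'(\tau)+o(1)} .
$$

*Proof.* Let $k\in J$. Off $B_n$, the values of $\theta_k$, $\tilde\theta_k$ and $\theta_{0k}$ lie on the same linear piece of the thresholding map. This gives the identity.

Both thresholded coefficients vanish at distance more than $Cr_n$ from $E_k$, and $Cr_n\le L^{-2}$. Thresholding is 1-Lipschitz, so Lemma 2(b) gives the uniform bound.

Finally, $\tilde\theta_j\{\tau(\tilde\theta)\}=\theta_j\{\tau(\theta)\}$, so

$$
h_j\{\tau(\tilde\theta)\}=\theta_j\{\tau(\theta)\}-\theta_j\{\tau(\tilde\theta)\}.
$$

Apply the derivative bound of Lemma 2(b) on the left and the mean value theorem on the right. ∎

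*Proof of Theorem 1.* We use the following case of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, under $P_{n,0}$ and for every real $t$,

$$
\log\frac{dP_{n,t}}{dP_{n,0}}=t\Lambda_n-\frac{t^2I}2+o_P(1),\qquad\Lambda_n\Rightarrow N(0,I).
$$

Suppose also that real parameters $\tau_n(t)$ satisfy $a_n\{\tau_n(t)-\tau_n(0)\}\to bt$. Then any estimators satisfy

$$
\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ \mathbb E_{n,t}\,\ell[a_n\{\tilde\tau_n-\tau_n(t)\}]\ge\mathbb E\,\ell(bI^{-1/2}Z).
$$

Fix $\delta$, take $g^L$ from Proposition 1(a), and put $\theta_{n,t}=\theta_0+tLn^{-1/2}g^L$. For fixed $t$,

$$
\|\theta_{n,t}-\theta_0\|_{\mathbb A}=O(Ln^{-\delta/2}),\qquad\|\theta_{n,t}-\theta_0\|_L=O(n^{-1/2}).
$$

In particular, $\theta_{n,t}\in\mathcal N_n$ for large $n$.

Put $U=L\,Dg^L$. Then $|U|\le CL$ and $\mathbb EU^2\to\Gamma_\delta$, so $\mathbb E_nU^2\to\Gamma_\delta$ in probability. By Lemma 4, $\Delta=\mu_{\theta_{n,t}}-\mu_{\theta_0}$ satisfies

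$$
n\,\mathbb E(\Delta-tn^{-1/2}U)^2\le CL^2\Pr(W\in B_n)\to0 .
$$

The log-likelihood ratio is $\sigma^{-2}\sum_i(\epsilon_i\Delta_i-\Delta_i^2/2)$. It therefore has the required form, with $\Lambda_n=\sigma^{-2}n^{-1/2}\sum_i\epsilon_iU_i$ and $I=\Gamma_\delta/\sigma^2$. Lemma 4 also gives

$$
\frac{\sqrt n}{\log n}\{\tau(\theta_{n,t})-\tau\}\to-\frac{t\,\Gamma}{2\theta_{0j}'(\tau)} .
$$

Thus $b^2/I=V\Gamma/\Gamma_\delta$. Letting $\delta\downarrow0$ completes the proof. ∎

*Proof of Corollary 1.* For fixed $n$, the risk is continuous on $\mathcal U$. Indeed, the law of the data is continuous in total variation, $\tau(\cdot)$ is continuous, and $\ell$ is bounded and uniformly continuous.

For rational $c$ and an integer $N$, let $\mathcal S_{c,N}$ be the set of $\theta\in\mathcal U$ such that $\mathcal R^*(\theta)>c$ and $\mathcal R_n(\tilde\tau_n,\theta)\le c$ for all $n\ge N$. Suppose $\mathcal S_{c,N}$ is dense in an open ball. Then $\mathcal R_n\le c$ on that ball for all $n\ge N$. This contradicts Theorem 1, applied at a point of $\mathcal S_{c,N}$ in the ball.

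Hence each $\mathcal S_{c,N}$ is nowhere dense, and their union contains the set in question. For the last assertion, take $\ell(x)=\min(x^2,1)$. Root-$n$ consistency at $\theta$ then implies $\mathcal R_n\to0<\mathcal R^*(\theta)$. Density follows from Baire's theorem. ∎

### S4 Proofs of Theorems 2 and 3

Let $\theta$ be $\theta_n$ with its coordinates outside $J$ set to zero. For large $n$ this does not change the law of the data. Put $\hat\Delta=\mu_{\hat\theta}-\mu_\theta$ and $\hat J=\{k:\hat\theta_k\ne0\}$. Inequalities involving the data are asserted with probability tending to one.

*Step 1: selection and a preliminary rate.* The class $\mathcal F=\{\mu_{\vartheta}-\mu_\theta:\|\vartheta\|_{\mathbb A}\le\log^2n\}$ is uniformly bounded by $CL^2$. It has a uniform $1/n$-net of cardinality at most $e^{CL^2}$. To construct one, cover $\mathbb D$ by finitely many intervals on which Taylor series converge geometrically, keep $O(L)$ coefficients on each, and round them to accuracy $n^{-2}$ after rescaling the intervals.

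For fixed $\Delta\in\mathcal F$, the Gaussian moment generating function gives

$$
\Pr\Big(\sum_i\epsilon_i\Delta_i>\tfrac14\sum_i\Delta_i^2+2\sigma^2x\Big)\le e^{-x}.
$$

Apply this bound, and Bernstein's inequality for $\Delta^2$, to every member of the net. A union bound gives, for all $\Delta\in\mathcal F$,

$$
2\mathbb E_n\epsilon\Delta\le\tfrac12\mathbb E_n\Delta^2+CL^2/n,\qquad\mathbb E\Delta^2\le2\mathbb E_n\Delta^2+CL^6/n .
$$

Comparing (3) at $\hat\theta$ and at $\theta$ now yields

$$
\tfrac12\mathbb E_n\hat\Delta^2+n^{-1}\|\hat\theta\|_{\mathbb A}^2+n^{-1/2}(|\hat J|-|J|)\le CL^2/n. \tag{S3}
$$

It follows that $\mathbb E\hat\Delta^2\le Cn^{-1/2}$, where $\mathbb E$ integrates over a new $(X,W)$. By (C2), $\mathbb E\hat\Delta^2\ge c\sum_k\int(\hat\beta_k-\beta_k)^2$, so $J\subset\hat J$. Returning to (S3), we obtain

$$
\hat J=J,\qquad\|\hat\theta\|_{\mathbb A}\le CL,\qquad\mathbb E\hat\Delta^2\le CL^6/n. \tag{S4}
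$$

*Step 2: recovery of the latent functions.* Put $h=\hat\theta-\theta\in H$. For $k\in J$, choose a fixed closed interval $I_k$ on which $|\beta_k|\ge c$. On $I_k$ we have $|\hat\beta_k-\beta_k|\ge\min(|h_k|,c)$ and $|h_k|\le CL$. Therefore $|h_k|\le CL|\hat\beta_k-\beta_k|$ there, and

$$
\int_{I_k}h_k^2+n^{-1}\|h_k\|_{\mathbb A}^2\le CL^8/n .
$$

Lemma 2(c) with $E=I_k$ gives $\|h_k\|_{C^1(\mathbb D)}\le CL^4n^{-\gamma/2}\le r_n$. Thus $\hat\theta$ is close, which proves the assertion about turning points and signs.

By Lemma 4, $Q(h)\le\mathbb E\hat\Delta^2+CL^2r_n^{1/2}\|h\|_L^2$. Absorbing the last term and using (S4), we find

$$
\|h\|_L\le CL^3n^{-1/2}. \tag{S5}
$$

*Step 3: the empirical quadratic form.* By Lemma 2(b), the value of $Dg$ at observation $i$ is $\langle g,\nu_i\rangle_L$, where the $\nu_i\in H$ are independent and $\|\nu_i\|_L\le CL$. The expected squared Hilbert–Schmidt norm of $n^{-1}\sum_i\nu_i\otimes\nu_i-\mathbb E(\nu_1\otimes\nu_1)$ is thus at most $CL^4/n$. Hence

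$$
\sup_{\|g\|_L,\|\tilde g\|_L\le1}\big|\mathbb E_n(Dg\,D\tilde g)-Q(g,\tilde g)\big|=O_P(L^2n^{-1/2}). \tag{S6}
$$

*Step 4: the score equation.* By (S4), $\hat\theta+tq$ is feasible and has support $J$ for small real $t$. At $t=0$, the criterion (3) has nonnegative right derivative and nonpositive left derivative. Some convex combination of these derivatives is zero, so

$$
\mathbb E_n\{(\epsilon-\hat\Delta)\hat Dq\}=n^{-1}\langle\hat\theta,q\rangle_{\mathbb A},\qquad\hat Dq=\sum_{k\in J}X_kd_k(W)q_k(W). \tag{S7}
$$

Here $d_k$ takes values in $[0,1]$, and equals $\mathcal I(\hat\beta_k\ne0)$ except possibly at the turning points of $\hat\beta_k$.

The function $d_k-\mathcal I_{E_k}$ is bounded by one, and its total variation is bounded by a constant. It vanishes outside the deterministic set $B_{nk}\subset B_n$ of points within $r_n^{1/2}$ of a turning point of $\beta_{0k}$. On that set, $|q_k|\le CL\|q\|_L\le CL^2$.

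Order the observations by $W_i$. Summation by parts bounds

$$
\Big|\sum_i\epsilon_iX_{ik}q_k(W_i)\,(d_k-\mathcal I_{E_k})(W_i)\Big|
$$

by a constant times the largest absolute partial sum of $\epsilon_iX_{ik}q_k(W_i)\mathcal I(W_i\in B_{nk})$. Given the design, these summands are independent and centered. Kolmogorov's inequality therefore gives

$$
\mathbb E_n\{\epsilon(\hat Dq-Dq)\}=O_P(L^2r_n^{1/4}n^{-1/2})=o_P(n^{-1/2}).
$$

Next, $\hat\Delta\,\hat Dq=Dh\,Dq$ off $B_n$, and both products are bounded by $CL^2\|h\|_L\|q\|_L$. By (S5) and (S6),

$$
\mathbb E_n(\hat\Delta\,\hat Dq)=Q(h,q)+O_P(L^6r_n^{1/2}n^{-1/2}+L^6/n)=Q(h,q)+o_P(n^{-1/2}).
$$

Substitute these two estimates into (S7), and use $h_j(\tau)=Q(h,q)+n^{-1}\langle h,q\rangle_{\mathbb A}$. We obtain

$$
h_j(\tau)=\mathbb E_n(\epsilon\,Dq)-n^{-1}\langle\theta,q\rangle_{\mathbb A}+o_P(n^{-1/2}). \tag{S8}
$$

*Step 5: the limit law.* The norm $\|\theta\|_{\mathbb A}$ is bounded, so the second term in (S8) is $o(Ln^{-1/2})$ by Proposition 1(c). Given the design, the first term is centered normal with variance $\sigma^2\mathbb E_n(Dq)^2/n$. By (S6) and Proposition 1(c), $\mathbb E_n(Dq)^2/L^2\to\Gamma$ in probability. Hence

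$$
\sqrt n\,h_j(\tau)/L\Rightarrow N(0,\sigma^2\Gamma).
$$

Lemma 4, (S5) and $\log n=2L$ give the stated limit for $\hat\tau$. Since the sequence $\theta_n\in\mathcal N_n$ was arbitrary, the risks converge uniformly.

For two turning points at distinct locations, let $q$ and $\tilde q$ be the corresponding representers. The leading terms in (S8) are jointly normal given the design. Proposition 1(d) and the Cauchy–Schwarz inequality give $Q(q,\tilde q)=o(L^2)$. By (S6), the limiting covariance is zero. This proves Theorem 2. ∎

*Proof of Theorem 3.* Put $\tilde Dg=\sum_kX_kg_k(W)\mathcal I\{\hat\beta_k(W)\ne0\}$. On the event $\hat J=J$, the Woodbury identity gives

$$
\hat K:=n\{\mathcal K(\hat\tau,\hat\tau)-v^\top(I_n+\mathbf K)^{-1}v\}
=\sup_{g\in H\setminus\{0\}}\frac{g_j(\hat\tau)^2}{\mathbb E_n(\tilde Dg)^2+n^{-1}\|g\|_{\mathbb A}^2}.
$$

Since $\hat\theta$ is close, $\tilde Dg=Dg$ off $B_n$. Lemma 2(b) and (S6) give, uniformly over $\|g\|_L\le1$,

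$$
\mathbb E_n(\tilde Dg)^2-Q(g)=O_P(L^2r_n^{1/2}+L^2n^{-1/2}),\qquad|g_j(\hat\tau)-g_j(\tau)|\le Cr_nL^3 .
$$

Thus $\hat K/K_L\to1$ in probability. Also $\hat\sigma^2\to\sigma^2$ by (S3), and $\hat\theta_j'(\hat\tau)\to\theta_{0j}'(\tau)$ by Step 2. Proposition 1(b) now gives $n\hat s^2/\log^2n\to V$. The coverage statement follows from Theorem 2 and Slutsky's lemma, applied along arbitrary sequences in $\mathcal N_n$. ∎
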